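# Improving on Perplexity Correlations: How Many Public Models Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity correlations select pretraining data by correlating public models' losses on each domain with their benchmark scores. The theory behind the method assumes independent domains. When losses are correlated, a useless domain can score well by resembling a useful one. We ask how many public models are needed to correct for this, without assuming sparsity.

Suppose that $s=o(D)$ of $D$ domains are to be kept and that the losses are Gaussian with condition number at most $\kappa$. We show that the minimax selection regret is a staircase in the number of models $N$. The $k$-th drop occurs at $N\asymp D^{1-1/k}(s\log(D/s))^{1/k}$. After it, the normalized regret is exactly $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ in the limit, where $T_k$ is the Chebyshev polynomial. In particular, per-domain rank correlations are minimax optimal, constant included, until $N$ reaches $\sqrt{Ds\log(D/s)}$. The same staircase holds in the presence of a few dominant principal components. In a linear response model, the result also gives the exact price of not knowing the public models' training mixtures.

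## 1 Introduction

Public language models are a cheap source of evidence about pretraining data. Thrush, Potts and Hashimoto (2025) use this evidence in a very simple way: they compute one rank correlation per web domain, between loss and benchmark error, and keep the domains that score highest. With 90 models and 9,841 domains, this is competitive with the best hand-built filters.

Their analysis assumes that losses on different domains are independent, although their own loss matrix is strongly correlated. For losses with covariance $\Sigma$, per-domain statistics estimate $\Sigma\theta^*$ rather than the benchmark's weights $\theta^*$. A method that treats the domains jointly should therefore have an advantage. Yet the authors report that the joint methods they tried were worse or less stable. They suggest that per-domain correlations are a good choice when domains far outnumber models and $\theta^*$ need not be sparse.

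Is there a better method to be found, or do a few models contain nothing more to use? We answer this question in their single-index model, with correlated losses. Put $L=s\log(D/s)$.

- For $L\ll N\ll\sqrt{DL}$, their rank correlation, rescaled and followed by their quadratic projection, has the smallest possible limiting worst-case regret.
- Beyond $\sqrt{DL}$ models, it pays to treat the domain scores as a synthetic benchmark and correlate a second time.
- A third round pays beyond $D^{2/3}L^{1/3}$ models, and so on. Between thresholds, additional models do not change the limiting regret.

The main work is the lower bound, which applies to every selection rule regardless of its computational cost. It uses a prior on covariance matrices under which the posterior is Gaussian, up to a negligible truncation. The information available about the useful domains can then be read off from a power series.

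## 2 Related Work

The estimator of Thrush et al. builds on single-index estimators for isotropic designs (Plan, Vershynin and Yudovina, 2017; Chen and Banerjee, 2017). Screening by marginal correlation has also been studied for correlated designs (Fan and Lv, 2008; Genovese et al., 2012), as have joint alternatives (Wang and Leng, 2016). That work aims to retain the support of a sparse vector. Without sparsity, Bradic, Fan and Zhu (2022) prove lower bounds for testing one coefficient, which give a constant error for sample sizes up to about $D^c$ with $c<1/2$.

The closest earlier work is by Kong and Valiant (2018), who estimate the explained variance of a dense regression with unknown covariance. They estimate low-degree polynomials in $\Sigma$ without bias and combine them by polynomial approximation. For well-conditioned designs, they give upper and lower bounds of the form $D^{1-1/\log(1/\varepsilon)}$ on the sample size needed for error of order $\varepsilon$. Our upper bound adapts their idea, and the scale $D^{1-1/k}$ already appears in their analysis. Their target is a scalar, and their bounds do not identify the limiting error. We treat a choice among exponentially many selections, locate every threshold up to a constant factor, and determine the error on every step exactly.

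The duality between moment matching and polynomial approximation is a standard source of lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Chebyshev polynomials also govern the solution of linear systems from $k$ matrix-vector products (Nemirovsky, 1992). The small instance in our Lemma 4 is of this classical kind. What is new is a way of hiding it in Gaussian samples with the sharp information bound. We reweight a prior to cancel a normalizing constant, in the spirit of the planting trick (Achlioptas and Coja-Oghlan, 2008).

## 3 Problem Setting

**The single-index model with correlated losses.** We observe $N$ independent models, each with a loss vector $x_i\in\mathbb R^D$ and a benchmark error $y_i$:
$$
x_i\sim\mathcal N(\mu,\Sigma),\qquad y_i=f(\langle\theta^*,x_i\rangle+\epsilon_i),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2). \tag{1}
$$
The noise is independent of $x_i$, and $f$ is strictly increasing. All of $\mu,\Sigma,\theta^*,\sigma,f$ are unknown. Since $f$ absorbs scale, we normalize so that $\theta^{*\top}\Sigma\theta^*+\sigma^2=1$.

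Fix $\kappa>1$ and put $a=1/\kappa$. The class $\mathcal P$ consists of the instances with
$$aI\preceq\Sigma\preceq I,\qquad \|\theta^*\|\le1 .$$
Here $\|\cdot\|$ is the Euclidean or operator norm. The setting of Thrush et al. is the case $\Sigma=I$.

**Selection regret.** We use their constraint set with equal token caps,
$$\mathcal C=\Big\{p\in\mathbb R^D:\ \textstyle\sum_jp_j=1,\ 0\le p_j\le 1/s\Big\},$$
where $s$ is a positive integer. Given a target vector $g$, a rule $\hat p\in\mathcal C$ has regret
$$\operatorname{Reg}(\hat p)=\sqrt s\;\mathbb E\max_{p\in\mathcal C}\langle p-\hat p,g\rangle .$$
The factor $\sqrt s$ is natural because $\|p\|\le1/\sqrt s$ on $\mathcal C$.

The main target is $g=\theta^*$, which compares $\hat p$ with their linear program run on the true weights. We allow any target $g=h(\Sigma)\theta^*$ with $h$ continuous on $[a,1]$, because $h(t)=\sqrt t$ arises in Section 5.4. The minimax regret is
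$$R_h(N)=\inf_{\hat p}\sup_{\mathcal P}\operatorname{Reg}(\hat p),$$
where the infimum includes randomized rules.

**Thresholds and heights.** Throughout, $\kappa$, $h$ and $k$ are fixed, $D\to\infty$ and $s/D\to0$. We write $A\ll B$ for $A/B\to0$. Define
$$L=s\log(D/s),\qquad N_k=D^{1-1/k}L^{1/k}\quad(k\ge1),\qquad N_0=0,$$
so that $N_1\ll N_2\ll\dots\ll D$. Also define
$$\rho_k(h)=\min_{\deg q\le k,\ q(0)=0}\ \max_{t\in[a,1]}|h(t)-q(t)|. \tag{2}$$
For $h\equiv1$, Chebyshev's extremal theorem gives $\rho_k:=\rho_k(1)=1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$.

## 4 Methods

We first describe the selection rule, and then state the matching bounds.

### 4.1 Algorithm

**Estimating the target.** Split the models into disjoint pairs. From the pair $(i,i')$, form
$$\tilde x=(x_i-x_{i'})/\sqrt2,\qquad \tilde y=\operatorname{sign}(y_i-y_{i'}).$$
Group the pairs into $k$ batches $(X_\ell,\tilde Y_\ell)$ of $n=\min(D,\lfloor N/2k\rfloor)$ rows each, and compute
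$$\hat c_1=\sqrt{\tfrac\pi2}\,\frac{X_1^\top\tilde Y_1}{n},\qquad \hat c_\ell=\frac{X_\ell^\top(X_\ell\hat c_{\ell-1})}{n}\quad(2\le\ell\le k).$$
The first vector is a version of the sign estimator of Chen and Banerjee. Each later round scores fresh models with the previous weights and correlates every domain with those scores. Thus $\hat c_\ell$ estimates $\Sigma^\ell\theta^*$. If $q(t)=\sum_{\ell=1}^kq_\ell t^\ell$ attains (2), we set $\hat g=\sum_\ell q_\ell\hat c_\ell$.

**Selecting data.** Thrush et al. consider two projections onto $\mathcal C$ and give a fast algorithm for each. The *linear* projection maximizes $\langle p,\hat g\rangle$. The *quadratic* projection requires a scale, which we choose as follows:
$$\hat p=\arg\min_{p\in\mathcal C}\Big\|p-\frac{\hat g}{\rho_k(h)\sqrt s}\Big\|. \tag{3}$$

**Full algorithm.** The *$k$-round rule* computes $\hat g$ and returns (3). If $\rho_k(h)=0$, it returns the linear projection instead. For $k=0$ we have $\hat g=0$, and (3) is uniform sampling. Computing $\hat g$ takes $O(ND)$ operations.

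### 4.2 Theory

#### 4.2.1 What $k$ rounds achieve

Each round after the first multiplies the noise per domain by about $\sqrt{D/N}$. The threshold $N_k$ is the point at which the accumulated noise stops affecting the regret.

**Theorem 1.** *Let $k\ge0$. If $N\gg N_k$, the $k$-round rule satisfies $\limsup\,\sup_{\mathcal P}\operatorname{Reg}(\hat p)\le\rho_k(h)$.*

The proof is in Appendix A.

#### 4.2.2 No rule achieves more

**Theorem 2.** *Let $k\ge0$. If $N\ll N_{k+1}$, then $\liminf R_h(N)\ge\rho_k(h)$.*

The proof is in Appendix B. We plant a set of $s$ useful domains that is invisible in $\Sigma\theta^*,\dots,\Sigma^k\theta^*$. These domains are linked to the benchmark through $k$ hidden directions, and many decoy domains have hidden directions of the same kind. Up to a vanishing error in total variation, the data carry only $O(N(N/D)^k)$ nats about the planted set. Finding a constant fraction of it takes order $L$ nats, and the two quantities meet at $N_{k+1}$.

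#### 4.2.3 The choice of projection

The exact constant depends on the hedging in (3).

**Proposition 1.** *Let $h\equiv1$, $k\ge1$ and $N\gg N_k$. The worst-case regret of the linear projection of $\hat g$ tends to $\sqrt2\,\rho_k$.*

The proof is in Appendix C. This is a worst-case statement, so it is compatible with the better empirical performance of the linear projection reported by Thrush et al.

## 5 Results

### 5.1 The staircase

**Corollary 1.** *If $N_k\ll N\ll N_{k+1}$, then $R_h(N)\to\rho_k(h)$. If $k\ge1$ and $\rho_k(h)<\varepsilon<\rho_{k-1}(h)$, the least $N$ with $R_h(N)\le\varepsilon$ is $\Theta(N_k)$.*

The first statement combines the two theorems. For the second, let $N^*$ be the least such $N$. If $N^*\ll N_k$ along a subsequence, Theorem 2 with $k-1$ is contradicted. If $N^*\gg N_k$ along a subsequence, Theorem 1 shows that $N^*-1$ models already suffice.

| Number of models | Optimal rule | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ |
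|---|---|---|---|---|
| $N\ll L$ | uniform sampling | 1 | 1 | 1 |
| $L\ll N\ll D^{1/2}L^{1/2}$ | one round | 0.600 | 0.800 | 0.980 |
| $D^{1/2}L^{1/2}\ll N\ll D^{2/3}L^{1/3}$ | two rounds | 0.220 | 0.471 | 0.925 |
| $D^{2/3}L^{1/3}\ll N\ll D^{3/4}L^{1/4}$ | three rounds | 0.074 | 0.246 | 0.843 |

*Table 1: Limiting minimax regret for the target $\theta^*$.*

### 5.2 Optimality of the original rank correlation

The statistic of Thrush et al. is
$$\gamma_j=\sum_{i\ne i'}\operatorname{sign}(y_i-y_{i'})\big(\operatorname{rank}_j(x_{ij})-\operatorname{rank}_j(x_{i'j})\big).$$
We apply their sine transform and multiply by the sample standard deviation $\hat\sigma_j$ of domain $j$:
$$\hat c^{\,\mathrm{rank}}_j=2\hat\sigma_j\sin\frac{\pi\gamma_j}{2N^2(N-1)} .$$

**Corollary 2.** *For $k=1$, Theorem 1 holds with $\hat c^{\,\mathrm{rank}}$ in place of $\hat c_1$. The resulting rule is asymptotically minimax whenever $L\ll N\ll\sqrt{DL}$.*

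The proof is in Appendix A.5. For comparison, $D=9{,}841$ gives $\sqrt{DL}\approx300$ already at $s=1$, and the original study used 90 models. Our results are asymptotic, so this comparison is only suggestive.

### 5.3 Dominant principal components

The loss matrix of Thrush et al. has a few dominant principal components, which $\mathcal P$ excludes. Let $\mathcal P_{r,\Lambda}$ be defined like $\mathcal P$, except that $r$ eigenvalues of $\Sigma$ are at least $\Lambda$, with no upper bound. The other eigenvalues lie in $[a,1]$.

**Theorem 3.** *Let $h\equiv1$, and let $r$ be fixed and known. If $N_k\ll N\ll N_{k+1}$ and $\Lambda\gg D/N$, the minimax regret over $\mathcal P_{r,\Lambda}$ tends to $\rho_k$.*

This covers factors with eigenvalues of order $D$, such as one that shifts all of a model's losses together. The optimal rule regresses out the estimated components before each round, as in factor-adjusted regression (Fan, Ke and Wang, 2020). The proof is in Appendix D.

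### 5.4 The price of undisclosed mixtures

Thrush et al. use losses as a substitute for training mixtures, which are usually secret. We can price this substitution in an idealized model of training.

Suppose that training with domain weights $p$ produces the losses $x=x_0-Hp$, where $x_0$ and the symmetric positive definite matrix $H$ are unknown. This is what happens if training minimizes $\langle p,x\rangle+\frac12(x-x_0)^\top H^{-1}(x-x_0)$. Suppose also that the public models' weights are distributed as $\mathcal N(\bar p,\omega^2I)$.

Then $\Sigma=\omega^2H^2$, and training on $p$ gives the index
$$\langle\theta^*,x\rangle=\text{const}-\omega^{-1}\langle p,\Sigma^{1/2}\theta^*\rangle .$$
The effect of selection on the benchmark is therefore governed by $h(t)=\sqrt t$. Up to standardization, this target is the CAR score of Zuber and Strimmer (2011).

**Corollary 3.** *In this model, with $(\Sigma,\theta^*)$ ranging over $\mathcal P$:*

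1. *If the mixtures are disclosed, the minimax regret tends to $0$ once $N\gg L$.*
2. *If they are not, it tends to $\rho_k(\sqrt{\cdot})>0$ for $N_k\ll N\ll N_{k+1}$.*
3. *For every $\kappa$, we have $\rho_1(\sqrt\cdot)\le(\sqrt2-1)/2<0.21$.*

For the first claim, the features $-p_i/\omega$ satisfy (1) with identity covariance and weights $\Sigma^{1/2}\theta^*$, so Theorem 1 applies with $h(t)=t$ and $k=1$. The second is Corollary 1, since $\sqrt t$ is not a polynomial on any interval. For the third, take $q(t)=(1+\sqrt2)t/2$, for which $|\sqrt t-q(t)|\le(\sqrt2-1)/2$ on $[0,1]$.

The two targets behave very differently. As $\kappa\to\infty$, we have $\rho_1\to1$, so one round is of little help in finding the large entries of $\theta^*$. For the effect of training, the same round cuts the worst-case regret from $1$ to below $0.21$.

## 6 Conclusion

When is it worth going beyond one correlation per domain? In the Gaussian single-index model without sparsity, the worst-case answer is at about $\sqrt{Ds\log(D/s)}$ public models. Each later threshold buys one more degree of polynomial approximation.

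Our results assume known spectral bounds and a vanishing selected fraction. They do not give the regret inside the windows $N\asymp N_k$. We have not tested the iterated rule on language models.

## A Upper Bound

The constants $c,C>0$ may change from line to line, but never depend on $N,D,s$. For a real random variable, $\|\cdot\|_{L^m}$ is its moment norm. Put $m=\log(D/s)$, which we may assume is at least $2$, and define
$$|v|_s=\sqrt s\max_{p\in\mathcal C}|\langle p,v\rangle|.$$
Note that $\|p-p'\|^2\le2/s$ for $p,p'\in\mathcal C$.

We use three standard consequences of Bernstein's inequality, Gaussian concentration and net arguments (Vershynin, 2018).

- **(F1)** The mean of $n\ge m$ i.i.d. centered variables of sub-exponential norm at most $K$ has $L^m$ norm at most $CK\sqrt{m/n}$.
- **(F2)** If an $n\times d$ matrix has independent centered Gaussian rows with covariances $\preceq I$, its operator norm has $L^t$ norm at most $C(\sqrt n+\sqrt d+\sqrt t)$ for all $t\ge1$.
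- **(F3)** If $G$ is an $n\times d$ standard Gaussian matrix, $n\le d$ and $0\preceq S\preceq I$, then $\|GSG^\top-(\operatorname{tr}S)I\|\le C\sqrt{nd}$ with probability at least $1-2e^{-n}$.

### A.1 Lemma 1

**Statement.** *Every random vector $v\in\mathbb R^D$ satisfies $\mathbb E|v|_s\le e\sqrt s\max_j\|v_j\|_{L^m}$.*

*Proof.* For $p\in\mathcal C$, Jensen's inequality gives
$$|\langle p,v\rangle|^m\le\sum_jp_j|v_j|^m\le s^{-1}\sum_j|v_j|^m.$$
Take the maximum over $p$, then expectations and $m$-th roots, and use $(D/s)^{1/m}=e$. ∎

### A.2 Lemma 2

**Statement.** *If $m\le n\le D$, then for every fixed $v$ and every $1\le\ell\le k$,*
$$\|\langle v,\hat c_\ell-\Sigma^\ell\theta^*\rangle\|_{L^m}\le C\|v\|\sqrt{m/n}\,(D/n)^{(\ell-1)/2}.$$

*Proof.* We have $\tilde x\sim\mathcal N(0,\Sigma)$ and $\tilde y=\operatorname{sign}\xi$, where $\xi$ is standard normal and jointly Gaussian with $\tilde x$, and $\operatorname{Cov}(\tilde x,\xi)=\Sigma\theta^*$. Hence $\mathbb E[\tilde y\tilde x]=\sqrt{2/\pi}\,\Sigma\theta^*$, and (F1) gives the case $\ell=1$.

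Next we bound the lengths of the iterates. We have
$$\|\hat c_1\|\le C\|X_1\|/\sqrt n,\qquad \|\hat c_\ell\|\le\|X_\ell\|\,\|X_\ell\hat c_{\ell-1}\|/n .$$
Condition on $\hat c_{\ell-1}$, which is independent of $X_\ell$. By (F2), the two factors in the second bound have $L^{2m}$ norms at most $C\sqrt D$ and $C\sqrt n\|\hat c_{\ell-1}\|$. Cauchy–Schwarz and induction show that $\|\hat c_\ell\|$ has $L^m$ norm at most $C(D/n)^{\ell/2}$.

Finally, for $\ell\ge2$,
$$\langle v,\hat c_\ell-\Sigma^\ell\theta^*\rangle=v^\top(X_\ell^\top X_\ell/n-\Sigma)\hat c_{\ell-1}+\langle\Sigma v,\hat c_{\ell-1}-\Sigma^{\ell-1}\theta^*\rangle .$$
Given $\hat c_{\ell-1}$, the first term has $L^m$ norm at most $C\sqrt{m/n}\,\|v\|\|\hat c_{\ell-1}\|$ by (F1). Combine this with the length bound, and apply induction to the second term. ∎

### A.3 Lemma 3

**Statement.** *Suppose that $\|g-\bar g\|\le\rho$. If $\rho>0$ and $\hat p$ is the Euclidean projection of $\hat g/(\rho\sqrt s)$ onto $\mathcal C$, then for all $p\in\mathcal C$,*
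$$\sqrt s\,\langle p-\hat p,g\rangle\le\rho+2|\hat g-\bar g|_s .$$
*For the linear projection and any $\rho\ge0$, the bound is $\sqrt2\rho+2|\hat g-\bar g|_s$.*

*Proof.* This is the usual one-step calculation for projected gradient methods. Put $\Delta=\sqrt s\|p-\hat p\|\le\sqrt2$. For either projection,
$$\sqrt s\langle p-\hat p,g\rangle\le\sqrt s\langle p-\hat p,\hat g\rangle+\rho\Delta+2|\hat g-\bar g|_s .$$
For the linear projection, the first term on the right is nonpositive. For the Euclidean projection, first-order optimality gives
$$\sqrt s\langle p-\hat p,\hat g\rangle\le\rho s\langle p-\hat p,\hat p\rangle=\tfrac{\rho s}2\big(\|p\|^2-\|\hat p\|^2-\|p-\hat p\|^2\big)\le\tfrac\rho2(1-\Delta^2).$$
It remains to note that $\frac12(1-\Delta^2)+\Delta=1-\frac12(1-\Delta)^2\le1$. ∎

### A.4 Full Proof of Theorem 1

Take $\bar g=q(\Sigma)\theta^*$, so that $\|g-\bar g\|\le\rho_k(h)$. If $k=0$, then $\hat g=\bar g=0$. Otherwise $n\gg N_k\ge m$, and Lemmas 1 and 2 give, uniformly over $\mathcal P$,
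$$\mathbb E|\hat g-\bar g|_s\le C\sqrt{sm/n}\,(D/n)^{(k-1)/2}=C(N_k/n)^{k/2}\to0. \tag{4}$$
Lemma 3 completes the proof. ∎

### A.5 Corollary 2

Let $\bar\gamma_j=\gamma_j/(N^2(N-1))$. This is the average, over $i\ne i'$ and all $i''$, of
$$\operatorname{sign}(y_i-y_{i'})\big(\mathbf 1\{x_{i''j}\le x_{ij}\}-\mathbf 1\{x_{i''j}\le x_{i'j}\}\big).$$
Put $r_j=(\Sigma\theta^*)_j/\sqrt{\Sigma_{jj}}$. For centered jointly Gaussian variables with correlation $r$, the product of their signs has mean $\frac2\pi\arcsin r$. It follows that each term with three distinct indices has mean $\frac2\pi\arcsin(r_j/2)$. The remaining terms are a fraction $2/N$ of the total.

Changing one model changes $\bar\gamma_j$ by at most $C/N$. The bounded differences inequality therefore gives
$$\big\|\bar\gamma_j-\tfrac2\pi\arcsin(r_j/2)\big\|_{L^m}\le C\sqrt{m/N}.$$
Concentration of a $\chi$ variable gives the same bound for $\hat\sigma_j-\sqrt{\Sigma_{jj}}$. The sine is bounded and Lipschitz, so $\|\hat c_j^{\,\mathrm{rank}}-(\Sigma\theta^*)_j\|_{L^m}\le C\sqrt{m/N}$. Lemmas 1 and 3 now apply as before, and Theorem 2 gives optimality. ∎

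## B Lower Bound

We may assume that $\rho_k(h)>0$. Fix $\rho\in(0,\rho_k(h))$. Constants may now depend on $\rho$.

### B.1 Lemma 4

**Statement.** *There are a symmetric matrix $J\in\mathbb R^{(k+1)\times(k+1)}$ with eigenvalues in $(a,1)$ and a vector $\vartheta$ with $\|\vartheta\|<1$ such that, for the first basis vector $e_0$,*
$$e_0^\top J^\ell\vartheta=0\quad(1\le\ell\le k),\qquad e_0^\top h(J)\vartheta=\rho. \tag{5}$$

*Proof.* The functions $t,\dots,t^k$ form a Haar system on $[a,1]$. By the alternation theorem, there are points $t_0<\dots<t_k$ at which $h-q$ equals $\pm\rho_k(h)$ with alternating signs. For $k=0$, take a maximizer of $|h|$. Define
$$\nu_i\propto\frac1{t_i\prod_{j\ne i}(t_i-t_j)},\qquad\sum_i|\nu_i|=1 .$$
For $1\le\ell\le k$, the sum $\sum_i\nu_it_i^\ell$ is a multiple of a $k$-th divided difference of $t^{\ell-1}$, so it vanishes. The $\nu_i$ alternate in sign, so $\rho'=\sum_i\nu_ih(t_i)$ satisfies $|\rho'|=\rho_k(h)$.

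Move the points slightly into $(a,1)$ and recompute $\nu$ and $\rho'$. By continuity, we can keep $|\rho'|>\rho$. Then (5) holds for
$$J=\operatorname{diag}(t_i),\qquad e_0=\big(\sqrt{|\nu_i|}\big)_i,\qquad\vartheta=\tfrac\rho{\rho'}\big(\operatorname{sign}(\nu_i)\sqrt{|\nu_i|}\big)_i .$$
An orthogonal change of basis makes $e_0$ the first basis vector. ∎

### B.2 The hard instances

Additional models cannot increase $R_h$. After increasing $N$ to $\lceil\sqrt{sL}\rceil\ll N_1$ if necessary, we may assume that $N\ge s$ and $N\to\infty$. Put
$$M=s\lceil\sqrt{D/s}\rceil,\qquad d=D-M,\qquad\delta=((N+M)/D)^{1/4},\qquad\tau=e_0^\top Je_0 .$$
Then $M\le2\sqrt{ND}=o(D)$ and $\delta\to0$. Write $x=(w,b)$, where $w\in\mathbb R^M$ contains the *candidate* domains and $b\in\mathbb R^d$ contains the *background* domains.

For a unit vector $u\in\mathbb R^M$, consider a centered Gaussian vector $(y,w,z)\in\mathbb R\times\mathbb R^M\times\mathbb R^{kM}$ with covariance
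$$\Gamma_u=\begin{pmatrix}1&(J\vartheta\otimes u)^\top\\ J\vartheta\otimes u&J\otimes I_M\end{pmatrix}.$$
The regression coefficient of $y$ on $(w,z)$ is $\vartheta\otimes u$, and the residual variance is $1-\vartheta^\top J\vartheta>0$. Rotating $u$ to a basis vector splits $\Gamma_u$ into one fixed positive definite block and copies of $J$. Its eigenvalues therefore lie in $[c,C]$.

We hide $z$ in the background. Let $\mathcal U=\{U\in\mathbb R^{d\times kM}:\|U^\top U-I\|\le\delta\}$. For $U\in\mathcal U$, define the quadratic form
$$Q_{u,U}(y,w,b)=\Gamma_u^{-1}[y,w,U^\top b]+\frac{\|b\|^2-\|U^\top b\|^2}{\tau},$$
where $K[v]$ means $v^\top Kv$. When $k=0$, both $z$ and $U$ are empty, and the constraint $U\in\mathcal U$ is vacuous.

### B.3 Lemma 5

**Statement.** *For large $D$, the following hold uniformly in $u$ and $U\in\mathcal U$.*

1. *The form $Q_{u,U}$ is positive definite, and the centered Gaussian law of $(y,x)$ with this precision belongs to $\mathcal P$.*
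2. *Write $h(J)\vartheta=(\rho,\zeta)$ and $U_0=U(U^\top U)^{-1/2}$. The target of this instance satisfies $\|g-(\rho u,\,U_0(\zeta\otimes u))\|=o(1)$.*
3. *The covariance $S$ of $b$ satisfies $|\operatorname{tr}S-\tau d|\le kM$.*

*Proof.* First consider $U_0$, which has orthonormal columns. Under the precision $Q_{u,U_0}$, the vector $(y,w,U_0^\top b)$ has covariance $\Gamma_u$. The rest of $b$ is independent of it, with covariance $\tau I$. In suitable orthonormal coordinates, the loss covariance and the weights are therefore
$$\Sigma_0=(J\otimes I_M)\oplus\tau I,\qquad\theta_0=(\vartheta\otimes u,\,0).$$
In the original coordinates, $h(\Sigma_0)\theta_0=(\rho u,U_0(\zeta\otimes u))$.

Since $\|U-U_0\|\le\delta$, the two precision matrices differ by $O(\delta)$ in operator norm, and so do their inverses. Any nondegenerate centered Gaussian law of $(y,x)$ has the normalized form (1), with
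$$f(t)=t\sqrt{\operatorname{Var}y},\qquad\theta^*=\Sigma^{-1}\operatorname{Cov}(x,y)/\sqrt{\operatorname{Var}y}.$$
Hence $\|\Sigma-\Sigma_0\|+\|\theta^*-\theta_0\|=O(\delta)$. The strict inequalities in Lemma 4 give claim 1. Uniform approximation of $h$ by polynomials gives $\|h(\Sigma)-h(\Sigma_0)\|=o(1)$, and claim 2 follows.

The component of $b$ orthogonal to the range of $U$ enters $Q_{u,U}$ only through its squared length divided by $\tau$. It contributes $\tau(d-kM)$ to $\operatorname{tr}S$. The other component contributes between $0$ and $kM$, which proves claim 3. ∎

### B.4 The prior

Split the candidates into $s$ blocks of size $M/s$. Form a set $A$ by drawing one uniform element from each block independently, and put $u=\mathbf 1_A/\sqrt s$. Given $u$, draw $U$ with density proportional to
$$\mathbf 1\{U\in\mathcal U\}\,(\det Q_{u,U})^{-N/2}\exp\big(-\tfrac d2\|U\|_F^2\big). \tag{6}$$
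Then draw $N$ independent models with precision $Q_{u,U}$, and stack them as the rows of $(Y,W,B)$.

We need two symmetries.

- For orthogonal $O\in\mathbb R^{d\times d}$, we have $Q_{u,OU}(y,w,Ob)=Q_{u,U}(y,w,b)$. Hence, given $u$, the matrices $U$ and $OU$ have the same law.
- For orthogonal $R\in\mathbb R^{M\times M}$ and $U'=U(I_k\otimes R)^\top$, we have $Q_{Ru,U'}(y,Rw,b)=Q_{u,U}(y,w,b)$. The map $U\mapsto U'$ carries the prior (6) for $u$ to the prior for $Ru$. Hence $B$ is independent of $u$.

### B.5 Lemma 6

**Statement.** *There is a set of "good" matrices $B$, of probability $1-o(1)$, with the following property. For each good $B$, there are laws $G_{u,B}$ and $G_B$ for $(Y,W)$, the second not depending on $u$, such that uniformly in $u$ and $B$,*
$$\operatorname{TV}\big(\operatorname{Law}(Y,W\mid u,B),\,G_{u,B}\big)=o(1),\qquad\operatorname{KL}(G_{u,B}\,\|\,G_B)\le CN(N/D)^k .$$

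*Proof.* Call $B$ good if every eigenvalue $\lambda_i$ of $BB^\top$ is within $C\sqrt{ND}$ of $\tau d$. This event has probability $1-o(1)$ by (F3), Lemma 5 and the bound $M\le2\sqrt{ND}$. Fix a good $B$ and put
$$\eta_i=\frac d{\lambda_i}-\frac1\tau,\qquad\text{so that}\qquad|\eta_i|\le C\sqrt{N/D}=o(1).$$

**Step 1: the conditional law is a truncated Gaussian.** The determinant in (6) cancels the normalizing constant of the likelihood. Given $(u,B)$, the density of $(U,Y,W)$ is therefore proportional to
$$\mathbf 1\{U\in\mathcal U\}\exp\Big(-\tfrac d2\|U\|_F^2-\tfrac12\sum_iQ_{u,U}(Y_i,W_i,B_i)\Big).$$
Write $B=V\operatorname{diag}(\sqrt{\lambda_i})\,O_1^\top$, with $V$ and $[O_1,O_2]$ orthogonal. Make the invertible linear change of variables
$$Y'=V^\top Y,\qquad W'=V^\top W,\qquad Z=V^\top BU,\qquad U_2=O_2^\top U .$$
In these variables,
$$U^\top U=U_2^\top U_2+Z^\top\operatorname{diag}(\lambda_i^{-1})Z. \tag{7}$$
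The sum of a fixed quadratic form over the rows of a matrix is unchanged by left multiplication by $V^\top$. Up to a term depending only on $B$, the exponent is thus
$$-\tfrac d2\|U_2\|_F^2-\tfrac12\sum_{i=1}^N(\Gamma_u^{-1}+\eta_i\Pi)[Y_i',W_i',Z_i],$$
where $\Pi$ projects onto the $z$ coordinates.

Without the indicator, this defines a Gaussian law. Under it, $U_2$ has independent $\mathcal N(0,1/d)$ entries. The rows $(Y_i',W_i',Z_i)$ are independent, with covariances $(\Gamma_u^{-1}+\eta_i\Pi)^{-1}$ whose eigenvalues lie in $[c,C]$. Let $G_{u,B}$ be the marginal of $(Y,W)$ under this law.

**Step 2: the truncation is negligible.** There is nothing to prove for $k=0$. For $k\ge1$, under the Gaussian law, (F3) gives
$$\|U_2^\top U_2-I\|\le N/d+C\sqrt{M/D}\le C\delta^2$$
with probability $1-o(1)$. By (F2), the last term of (7) has expected norm at most $C(N+M)/D=C\delta^4$. So $U\in\mathcal U$ with probability $1-o(1)$. Conditioning on this event changes the law by $o(1)$ in total variation.

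**Step 3: the dependence on $u$ has order $\eta^k$.** For small $\eta$,
$$(\Gamma_u^{-1}+\eta\Pi)^{-1}=\sum_{\ell\ge0}(-\eta)^\ell(\Gamma_u\Pi)^\ell\Gamma_u .$$
Let $P=I-e_0e_0^\top$, so that $\Pi=0\oplus(P\otimes I_M)$. The $(y,w)$ block of the series is
$$\begin{pmatrix}\alpha(\eta)&\phi(\eta)u^\top\\ \phi(\eta)u&\beta(\eta)I_M\end{pmatrix},$$
where
$$
\begin{aligned}
\alpha(\eta)&=1+\sum_{\ell\ge1}(-\eta)^\ell\,\vartheta^\top(JP)^\ell J\vartheta,\\
\beta(\eta)&=\sum_{\ell\ge0}(-\eta)^\ell\,e_0^\top(JP)^\ell Je_0,\\
\phi(\eta)&=\sum_{\ell\ge0}(-\eta)^\ell\,e_0^\top(JP)^\ell J\vartheta .
\end{aligned}
$$
None of these three functions depends on $u$. By (5), $PJ^\ell\vartheta=J^\ell\vartheta$ for $1\le\ell\le k$. Hence $(JP)^\ell J\vartheta=J^{\ell+1}\vartheta$ for $0\le\ell\le k$. By (5) again, the terms of $\phi$ with $\ell<k$ vanish, so $|\phi(\eta)|\le C|\eta|^k$.

Define $G_B$ by replacing $\phi$ with $0$ in every row. Since the row covariances have eigenvalues in $[c,C]$,
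$$\operatorname{KL}(G_{u,B}\|G_B)=-\frac12\sum_{i=1}^N\log\Big(1-\frac{\phi(\eta_i)^2}{\alpha(\eta_i)\beta(\eta_i)}\Big)\le C\sum_i|\eta_i|^{2k}\le CN(N/D)^k.\qquad∎$$

### B.6 Full Proof of Theorem 2

Fix a rule $\hat p$, and write $\hat p(A)=\sum_{j\in A}\hat p_j$. By conditioning on its internal randomness, we may take the rule to be deterministic.

**The rule misses the planted set.** Let $t=\log(M/s)$, so that $st\ge L/2$. For fixed $p\in\mathcal C$, we have $sp_j\in[0,1]$, and convexity gives $e^{tsp_j}\le1+e^tsp_j$. Each block has $e^t$ elements, so
$$\mathbb E_A\,e^{tsp(A)}\le\prod_{\text{blocks}}\Big(1+\sum_{j\in\text{block}}sp_j\Big)\le e^s .$$

Fix a good $B$. Let $\mathbb Q_1$ draw $A$ from its prior and then $(Y,W)$ from $G_{u,B}$. Let $\mathbb Q_0$ draw $A$ from its prior and, independently, $(Y,W)$ from $G_B$. Apply the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb Q_1}F\le\operatorname{KL}(\mathbb Q_1\|\mathbb Q_0)+\log\mathbb E_{\mathbb Q_0}e^F$$
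to $F=ts\,\hat p(A)$. With Lemma 6, this gives
$$\mathbb E_{\mathbb Q_1}\hat p(A)\le\frac{2\big(CN(N/D)^k+s\big)}L=2C\Big(\frac N{N_{k+1}}\Big)^{k+1}+\frac2{\log(D/s)}\to0 .$$
Now $A$ is independent of $B$, the matrix $B$ is good with probability $1-o(1)$, and $0\le\hat p(A)\le1$. The total variation bound in Lemma 6 therefore gives $\mathbb E\,\hat p(A)\to0$ under the true joint law.

**The background offers no compensation.** Put $\xi=(0,U_0(\zeta\otimes u))$. By the first symmetry in Appendix B.4, the background part of $\xi$ is uniform on the sphere of radius $\|\zeta\|$ in $\mathbb R^d$. So $\|\xi_j\|_{L^m}\le C\sqrt{m/D}$, and Lemma 1 gives
$$\mathbb E|\xi|_s\le C\sqrt{L/D}\to0.$$

**The regret.** Compare $\hat p$ with $\mathbf 1_A/s\in\mathcal C$. By Lemma 5, the prior is supported on $\mathcal P$, and
$$\sup_{\mathcal P}\operatorname{Reg}(\hat p)\ge\sqrt s\,\mathbb E\langle\mathbf 1_A/s-\hat p,g\rangle\ge\rho\big(1-\mathbb E\,\hat p(A)\big)-\mathbb E|\xi|_s-o(1)=\rho-o(1).$$
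The error terms do not depend on the rule. Letting $\rho\uparrow\rho_k(h)$ completes the proof. ∎

## C Linear Projection

We prove Proposition 1. The upper bound follows from Lemma 3 and (4).

For the lower bound, take $J$ and $\vartheta$ from Lemma 4, with $h\equiv1$ and $0<\rho<\rho_k$. Choose disjoint sets $A,A'$ of size $s$, and put $u_0=(\mathbf 1_A-\mathbf 1_{A'})/\sqrt{2s}$. Let $u_1,\dots,u_k$ be the normalized indicators of $k$ further disjoint sets of size $\lfloor D/2k\rfloor$. With $V=[u_0,\dots,u_k]$, define
$$\Sigma=VJV^\top+I-VV^\top,\qquad\theta^*=V\vartheta+\varepsilon\,q(\Sigma)^{-1}\mathbf 1_{A'}/\sqrt s .$$
Since $q\ge1-\rho_k>0$ on $[a,1]$, this instance belongs to $\mathcal P$ for small fixed $\varepsilon>0$.

By (5), $e_0^\top q(J)\vartheta=0$. Hence $q(\Sigma)\theta^*-\varepsilon\mathbf 1_{A'}/\sqrt s=Vq(J)\vartheta$ has entries of size $O(D^{-1/2})$. Together with (4), this gives $\mathbb E|\hat g-\varepsilon\mathbf 1_{A'}/\sqrt s|_s\to0$.

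The linear projection satisfies $\langle\hat p,\hat g\rangle\ge\langle\mathbf 1_{A'}/s,\hat g\rangle$, so $\mathbb E\,\hat p(A')\to1$. Moreover,
$$s\|\hat p-\mathbf 1_{A'}/s\|^2\le\|\hat p-\mathbf 1_{A'}/s\|_1=2(1-\hat p(A')).$$
Comparing $\hat p$ with $\mathbf 1_A/s$ now yields
$$\operatorname{Reg}(\hat p)\ge\sqrt2\langle u_0,\theta^*\rangle-o(1)\ge\sqrt2\rho-C\varepsilon-o(1).$$
Let $\varepsilon\downarrow0$, and then let $\rho\uparrow\rho_k$. ∎

## D Dominant Principal Components

We prove Theorem 3. Note that $\Lambda\to\infty$, because $N\ll D$.

**Lower bound.** Run the construction of Appendix B on $D-r$ domains. Append $r$ independent domains with variance $\Lambda$ and weight zero. They carry no information about $A$ and have target value zero, so the argument of Appendix B.6 is unchanged.

**Estimating the components.** For $k=0$, uniform sampling suffices by Lemma 3. For $k\ge1$, use batches $X_0,\dots,X_k$ of $n=\lfloor N/(2k+2)\rfloor$ pairs each. Let $P$ project onto the top $r$ eigenvectors of $\Sigma$, and let $\hat P$ project onto the top $r$ right singular vectors of $X_0$.

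With probability $1-o(1)$, we have $\|X_0(I-P)\|\le C\sqrt D$ and $\|X_0Pv\|\ge\frac12\sqrt{n\Lambda}\,\|Pv\|$ for all $v$. The Eckart–Young theorem gives $\|X_0(I-\hat P)\|\le\|X_0(I-P)\|$. Hence
$$\tfrac12\sqrt{n\Lambda}\,\|P(I-\hat P)\|\le\|X_0P(I-\hat P)\|\le2\|X_0(I-P)\|\le C\sqrt D .$$
The projectors have equal rank, so $\|P-\hat P\|=\|P(I-\hat P)\|=o(1)$. We condition on such an $X_0$. The exceptional event contributes $o(1)$, because the regret never exceeds $\sqrt2$.

**The residual problem.** Write $\tilde x=\mathbb E[\tilde x\mid\hat P\tilde x]+z$. Then $z$ is independent of $\hat P\tilde x$, and it is centered Gaussian with covariance
$$S=\big((I-\hat P)\Sigma^{-1}(I-\hat P)+\hat P\big)^{-1}-\hat P .$$
When $\hat P=P$, the matrix being inverted is $\succeq I$, and $S=\Sigma(I-P)$. Since $\|\Sigma^{-1}\|\le\kappa$, we get $\|S-\Sigma(I-P)\|=o(1)$ in general. Also $\|P\theta^*\|^2\le1/\Lambda$, because $\theta^{*\top}\Sigma\theta^*\le1$. Therefore
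$$\|\theta^*-q(S)\theta^*\|\le\rho_k+o(1). \tag{8}$$

**The modified rule.** For $\ell\ge1$, let $\Pi_\ell$ project $\mathbb R^n$ onto the column space of $X_\ell\hat P$. Run the $k$-round rule on the matrices
$$(I-\Pi_\ell)X_\ell=(I-\Pi_\ell)Z_\ell,$$
where $Z_\ell$ stacks the residuals $z$.

We have $\mathbb E[\tilde yz]=\sqrt{2/\pi}\,S\theta^*$ and $\|S\|\le2$. So the proof of Lemma 2 applies to the matrices $Z_\ell$, with $S$ in place of $\Sigma$. Inserting $I-\Pi_\ell$ preserves the length bounds in that proof. It changes $v^\top Z_1^\top\tilde Y_1/n$ by at most $\|\Pi_1Z_1v\|/\sqrt n$, and it changes $v^\top Z_\ell^\top Z_\ell v'/n$ by at most $\|\Pi_\ell Z_\ell v\|\|\Pi_\ell Z_\ell v'\|/n$.

The projector $\Pi_\ell$ has rank $r$ and is independent of $Z_\ell$. Hence $\|\Pi_\ell Z_\ell v\|$ has $L^{2m}$ norm at most $C\sqrt m\|v\|$. For unit $v$ and $v'$, both changes are thus $O(\sqrt{m/n})$ in $L^m$, and Lemma 2 continues to hold.

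As in (4), we obtain $\mathbb E|\hat g-q(S)\theta^*|_s\to0$. By (8), there is a vector $\bar g$ within $o(1)$ of $q(S)\theta^*$ such that $\|\theta^*-\bar g\|\le\rho_k$. Since $|v|_s\le\|v\|$, Lemma 3 gives regret at most $\rho_k+o(1)$. ∎
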